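\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\title{Backward Coupling without Small Initialization:\\ Cross-Layer Mode Amplification up to a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\En}{\widehat{\mathbb E}_n}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\nr}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
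\newtheorem{formaltheorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\maketitle

\begin{abstract}
Dandi, Vilucchio, Tabanelli and Krzakala proved that the incoming row and outgoing column of a neuron amplify the singular modes of a cross-layer correlation operator. Their theorem concerns one neuron in a frozen network, with a smooth activation, a vanishing initialization and a bounded amplification factor. We prove the amplification law without these restrictions. A whole layer starts from order-one Gaussian weights, the activation may be ReLU, and the rest of the network may be trained at the same time by any rule. The small parameter is the inverse of the effective dimension $D$ of the incoming features. When the width and sample size are large enough, and the activation is odd or its outputs are centered, all but a vanishing fraction of the neurons follow one common linear flow. In this flow $\sigma'(0)$ is replaced by the Gaussian mean of $\sigma'$. The law holds for amplification factors $o(\sqrt D)$, and this threshold is sharp. For the first hidden layer, a nearly linear width and sample size suffice, with no assumption on the trajectory of the layers above. For a fixed upper network we obtain closed equations, in which the nonlinear layer trains as a linear layer with a frozen offset. Under the original small-initialization hypotheses, we extend the law until the weights reach a constant size.
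\end{abstract}

\section{Introduction}

A hidden neuron detects a feature with its incoming weights and passes it on with its outgoing weights. Backpropagation makes the update of each vector depend on the other. In linear networks this interaction amplifies the singular modes of the input--output correlation \citep{saxe}. \citet{backlofi} found a nonlinear counterpart, which they call backward coupling. The row and column of a neuron grow along paired singular vectors of an operator that correlates the lower features with the upper sensitivities. They use this law to extend the layer-wise method of \citet{lofi}, and to explain the covariance growth observed in rainbow networks \citep{guth}.

Their amplification theorem \citep[Theorems~1 and~B.1]{backlofi} rests on a Taylor expansion at zero. One neuron is trained and every other weight is frozen. The activation is $C^3$, the initialization scales vanish hierarchically, the dimensions are fixed, and the weights grow by a bounded factor. The networks that motivate the theorem have ReLU activations and order-one preactivations, and all their weights move. This leads to the question we study:
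\begin{center}
\emph{Does the singular-mode law hold at a standard initialization, and for how long?}
\end{center}

Earlier work treats neighboring regimes. Analyses of saddle escape require small weights \citep{jacot,kumar,rawal}. At a standard initialization in high dimension, \citet{hu} show that the early predictions of a two-layer network match those of a linear model. That model has a constant kernel, so it does not describe coupled growth. Spikes in the first layer have been analyzed precisely after one or two gradient steps with a fixed readout \citep{ba,moniri,moniri2}. Appendix~\ref{app:related} discusses further work.

We show that high dimension can take over the role of small initialization. Suppose that the features have norm of order one and second moment at most $I/D$. A row can then move a distance $o(\sqrt D)$ in any direction before its preactivations change appreciably. The nonlinear part of the activation is not small. However, for most neurons it is nearly uncorrelated with the backward signal. We prove this simultaneously for all backward signals, so the signal is allowed to depend on the weights in any way. This gives Theorem~\ref{thm:main}, which covers a whole layer in moving surroundings, up to the sharp threshold $\sqrt D$.

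Theorem~\ref{thm:closed} closes the equations when the upper network is fixed. It gives the explicit exponential formula of \citet{backlofi} at order-one initialization, over an amplification polynomial in the dimension. It also gives an autonomous description when the operator changes during training.

\section{Backward coupling at a standard initialization}
\label{sec:setting}

\paragraph{The pair equations and their surroundings ---}
Fix a hidden layer of width $p$. It reads features $z(x)\in\R^d$ and adds $p^{-1/2}\sum_j\omega_j\sigma(\ip{w_j}{z})$ to the next preactivation, which lies in $\R^m$. Write $\theta_j=(w_j,\omega_j)$ for the row and column of neuron $j$, $\theta_j^0$ for their initial value, and $\En$ for the average over $n$ training inputs. Gradient flow reads
\begin{equation}
 \dot w_j=\En\big[\sigma'(\ip{w_j}{z_t})\ip{\omega_j}{b_t}\,z_t\big],\qquad
 \dot\omega_j=\En\big[\sigma(\ip{w_j}{z_t})\,b_t\big].
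 \label{eq:flow}
\end{equation}
For the square loss, $b_t=p^{-1/2}(y-f_t)g_t$, where $g_t$ is the derivative of the output $f_t$ with respect to the next preactivation. We call $(z_t,b_t)$ the \emph{surroundings} of the layer. The loss, the architecture and the training of all other weights enter only through this path, which may depend on all the $\theta_j$.

\paragraph{Small weights vs high dimension ---}
Let $G$ be a standard Gaussian variable. Define the mean slope $\kappa_t(x)=\E\,\sigma'(|z_t(x)|G)$ and
\begin{equation}
 A_t=\En[\kappa_t\,b_tz_t^\top],\qquad
 H_t=\begin{pmatrix}0&A_t^\top\\A_t&0\end{pmatrix},\qquad
 \dot\Phi_t=H_t\Phi_t,\quad\Phi_0=I.
 \label{eq:operator}
\end{equation}
For unit-norm features, $A_t$ is $\kappa/\sqrt p$ times the residual-weighted cross-layer operator of \citet{backlofi}. For ReLU, $\kappa=1/2$.

We measure amplification by $e^{\Lambda_t}$, where $\Lambda_t=\int_0^t\lambda_s\,ds$. The rate $\lambda_t$ is $\|A_t\|$, unless $\|A_t\|$ falls below a fixed fraction of its a priori bound $\max_x|b_t(x)|/\sqrt D$. In that case $\lambda_t$ is this fraction of the bound. The floor replaces the non-cancellation hypothesis of \citet{backlofi}.

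\begin{theorem}[Informal: amplification without small initialization]
\label{thm:main}
Let $w_j^0\sim N(0,I_d)$ and $\omega_j^0\sim N(0,\varsigma^2I_m)$ with $0\le\varsigma\le1$. Let the features be high-dimensional, with effective dimension $D$. Let the activation be odd, or let its outputs be centered over the sample. Up to logarithms, assume $n\gg D$ and
\[
 p\gg d+\varsigma^2m\ \text{ if $z$ is fixed},\qquad
 p\gg D(d+\varsigma^2m)\ \text{ if $z_t$ moves}.
\]
Then, with high probability, for every backward signal and as long as $e^{\Lambda_t}=o(\sqrt D)$, all but a vanishing fraction of the neurons satisfy
\begin{equation}
 \theta_j(t)=\Phi_t\theta_j^0+o(e^{\Lambda_t}).
 \label{eq:transport}
\end{equation}
There are orthonormal families $(u_i)$, $(v_i)$ and exponents $\tau_i\ge0$, depending on $t$ but not on $j$, such that to this accuracy
\begin{equation}
 \ip{w_j(t)}{v_i}\simeq c_{ji}^+e^{\tau_i}+c_{ji}^-e^{-\tau_i},\qquad
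 \ip{\omega_j(t)}{u_i}\simeq c_{ji}^+e^{\tau_i}-c_{ji}^-e^{-\tau_i}.
 \label{eq:modes}
\end{equation}
If $A_t$ is constant with singular triples $(u_i,v_i,s_i)$, then $\tau_i=s_it$ and $c_{ji}^\pm=\frac12(\ip{w_j^0}{v_i}\pm\ip{\omega_j^0}{u_i})$. The threshold $\sqrt D$ cannot be improved.

For a smooth activation and initial weights of small norm $\alpha$, the law holds with $\kappa=\sigma'(0)$ for every neuron, at every width and dimension. The error is then $O(\alpha^2e^{2\Lambda_t})$ until $\alpha e^{\Lambda_t}$ reaches a constant. Appendix~\ref{app:main} gives the formal statements.
\end{theorem}

\paragraph{Range of validity ---}
For the first hidden layer, the hypotheses concern only the data, the activation and the initialization (Proposition~\ref{prop:data}). The theorem therefore applies to end-to-end training at any depth. For a deeper layer, the lower features must remain high-dimensional on the time interval considered.

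The error in \eqref{eq:transport} is measured against $e^{\Lambda_t}$, so modes that grow more slowly are resolved on a shorter interval. We also prove a mean-square bound over all neurons. For polynomially related dimensions, it resolves all modes at once until $e^{\Lambda_t}$ reaches a small power of $D$.

The slope at zero gives the wrong rate in this regime. For $\tanh$ and unit-norm features, $\sigma'(0)=1$ but $\kappa\approx0.61$. Proposition~\ref{prop:sharp} shows that the threshold $\sqrt D$ is sharp for bounded activations, and that $n\gg D$ is needed for a statement valid for all signals.

\paragraph{Rainbow networks ---}
\citet{guth} observe that training moves the neurons of a layer collectively, by amplifying selected directions of their initial configuration. Equation~\eqref{eq:transport} proves this behavior in our regime, since one linear map transports the Gaussian cloud of initial pairs. On the interval of the mean-square bound, the joint empirical covariance of rows and columns is $\Phi_t\diag(I,\varsigma^2I)\Phi_t^\top+o(1)$ in operator norm. This determines the spikes of both weight matrices and the correlation between them.

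\section{Lessons for a fixed upper network}

\paragraph{Closed equations ---}
In Theorem~\ref{thm:main}, $A_t$ is evaluated along the true trajectory. If the lower features and the upper network are fixed, the dynamics can be predicted from the initial state. Let $\varrho$ be the distance, in the next preactivation, over which the gradient of the loss varies. The strength of the feedback from the layer to its own backward signal is $\chi=\sqrt{p/D}/\varrho$.

\begin{theorem}[Informal: closed dynamics]
\label{thm:closed}
Train all rows and columns in the Gaussian setting of Theorem~\ref{thm:main}, below a fixed smooth upper network. If $\chi\to0$, then \eqref{eq:modes} holds with the singular triples of the initial operator $A_0$, over a diverging amplification. If $\chi\le1$, the weights and the next preactivation follow those of the network in which the layer is replaced by a linear layer of slope $\kappa$ plus a frozen offset. Appendix~\ref{app:closed} gives the time ranges and error bounds.
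\end{theorem}

\paragraph{A direction revealed by the upper response ---}
Take $z$ uniform on the unit sphere of $\R^d$, with $d$ even, and labels $y=\operatorname{sign}(z_1z_2)$. Then $\E[yz]=0$. Use ReLU with centered outputs, $\varsigma=0$ and $n=p=m=d^2$. Suppose the next preactivation already contains the feature $\one\{z_1>0\}$ in each coordinate, and let the output be $f(h)=m^{-1}\sum_i(-1)^i\tanh(h_i)$.

Let $u=((-1)^i/\sqrt m)_i$ and let $e_2$ be the second basis vector. For the square loss, sign symmetry and a variance bound give
\[
 A_0=\frac{u}{2\sqrt{pm}}\Big(\frac{\tanh'(1)-1}{2}\,\E|z_2|\;e_2+O_{\mathbb P}(d^{-1})\Big)^{\!\top},
 \qquad \E|z_2|\asymp d^{-1/2}.
\]
Assumption~\ref{ass:upper} below holds with high probability, with $g_*=3/\sqrt m$, $\varrho=\sqrt m$ and $D\asymp d$. Thus $\|A_0\|\asymp\lambda$, $\chi=O(d^{-1/2})$ and $\eps_*=O(d^{-1/6}\sqrt{\log d})$ in Theorem~\ref{thm:closedformal}. Gradient flow therefore amplifies a direction $e_2+o(1)$ by a positive power of $d$, and follows \eqref{eq:modes} with vanishing error.

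\section{Conclusion}
The singular-mode law of backward coupling holds at a standard initialization and in moving surroundings, until the amplification reaches the square root of the effective dimension. Several questions remain open. We reach the sharp threshold for most neurons, whereas the exponent in the bound over all neurons is not optimized. We do not prove that the features of deeper layers stay high-dimensional during training. The proportional regime $n\asymp p\asymp d$ is also outside our results.

\appendix

\section{Further related works}
\label{app:related}

\paragraph{Linearization in high dimension ---}
The dominance of the linear part of a kernel in high dimension goes back to \citet{elkaroui}. We take from \citet{hu} the idea of bounding the nonlinear part of the tangent kernel in operator norm. Our argument also has to control how that part responds to a large displacement of the weights. The first Hermite coefficient governs the one-step spike of \citet{ba} and the first learning stage in the two-layer description of \citet{zhou}. \citet{lauditi} study weight outliers in deep networks through dynamical mean-field theory. Escape from a random initialization in logarithmic time is familiar from single-index models \citep{bgj}.

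\paragraph{Small weights and linear networks ---}
\citet{xu} study low-rank updates for smooth activations, with a small first layer and a fixed second layer. \citet{martin} analyze two-layer linear networks in high dimension. Our small-weight statement, Theorem~\ref{thm:small}, uses a standard continuation argument. We include it to cover the hypotheses of \citet{backlofi}; the main new result is Theorem~\ref{thm:formal}.

\paragraph{Tools ---}
Lemma~\ref{lem:hull} applies Maurey's sampling argument at each dyadic level, as in margin bounds \citep{schapire} and restricted isometry estimates \citep{haviv}. Lemma~\ref{lem:modes} is the classical decomposition of a pseudo-orthogonal matrix \citep{higham}. We include proofs of both.

\section{Coupled mode amplification: proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsection{Assumptions and formal statement}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Root mean squares over samples and over neurons are denoted by
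\[
 \|F\|_n=(\En|F|^2)^{1/2},\qquad \nr{X}=\Big(\frac1p\sum_{j=1}^p|X_j|^2\Big)^{1/2},
\]
with the Frobenius norm for matrix-valued $X_j$. Cauchy--Schwarz, applied to each coordinate of $F$, gives
\begin{equation}
 \|\En[Fz^\top]\|_F\le\|\En[zz^\top]\|^{1/2}\,\|F\|_n.
 \label{eq:cs}
\end{equation}
The surroundings are measurable and locally bounded in time. A solution of \eqref{eq:flow} is an absolutely continuous path that satisfies it almost everywhere.

\begin{assumption}[Activation]
\label{ass:act}
The function $\sigma$ is $1$-Lipschitz, $\sigma(0)=0$, and $\sigma'$ is $L$-Lipschitz on each open half-line. Set $\nu=1$ if $\sigma'$ is continuous at zero, and $\nu=1/3$ otherwise. In \eqref{eq:flow}, $\sigma'(0)$ may be any value between the one-sided derivatives, depending on the neuron, sample and time. Elsewhere it is the right derivative.
\end{assumption}

For all such choices,
\begin{equation}
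 |\sigma'(h+\delta)-\sigma'(h)|\le\Gamma(h,\delta):=\min\big\{2,\ L|\delta|+2\cdot\one\{\nu<1,\ |h|\le|\delta|\}\big\}.
 \label{eq:gamma}
\end{equation}

Expand $\sigma(ag)=\sum_kc_k(a)\mathsf h_k(g)$ in orthonormal Hermite polynomials. For $a\le1$,
\begin{equation}
 \sum_k(k+1)c_k(a)^2=\E\sigma(aG)^2+a^2\E\sigma'(aG)^2\le2.
 \label{eq:parseval}
\end{equation}
With $\hat z=z/|z|$, define the cross-layer tensors and the size of their nonlinear part:
\[
 T_k=\En[c_k(|z|)\,b\otimes\hat z^{\otimes k}],\qquad
 \cN(z,b)^2=\sum_{k\ne1}(k+1)\|T_k\|_F^2 .
\]
Gaussian integration by parts gives $c_1(|z|)=|z|\kappa$, so $T_1=A$.

\begin{assumption}[Surroundings]
\label{ass:surr}
Fix $a_0,c\in(0,1]$, $D\ge1$ and $\eps\ge0$. For $t\in[0,T]$ there are positive numbers $\beta_t\ge\max_x|b_t(x)|$ and $\lambda_t$, measurable and integrable in $t$, such that
\begin{gather}
 \En[z_tz_t^\top]\preceq I/D,\qquad \lambda_t\ge\max\{\|A_t\|,\ c\beta_t/\sqrt D\},\label{eq:rate}\\
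 a_0\le|z_t(x)|\le1,\qquad \cN(z_t,b_t)\le\eps\lambda_t.\label{eq:defect}
\end{gather}
Set $\Lambda_t=\int_0^t\lambda_s\,ds$.
\end{assumption}

The condition on $\lambda_t$ only defines the clock. Proposition~\ref{prop:data} verifies the bound on $\cN$ from the geometry of the features, for all signals at once.

\begin{assumption}[Initialization and width]
\label{ass:init}
We have $p\ge\max\{2,d,m\}$. The vectors $w_j^0$ and $\bar\omega_j$ are independent standard Gaussians, and $\omega_j^0=\varsigma\bar\omega_j$ with $\varsigma\in[0,1]$. Put $N=d+\varsigma^2m+\log p$ and
\[
 \zeta^2=\begin{cases}
 N\log(np)/p&\text{if $z_t\equiv z$ is given and independent of the initial pairs},\\
 DN\log^4p/p&\text{for arbitrary $z_t$}.
 \end{cases}
\]
\end{assumption}

Unless stated otherwise, constants $C$ depend only on $L$, $a_0$ and $c$.

\begin{formaltheorem}[Formal version of Theorem~\ref{thm:main}]
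\label{thm:formal}
Let Assumptions~\ref{ass:act} and~\ref{ass:init} hold, and suppose
\[
 \eps_*:=(\eps+\zeta+D^{-\nu/2})\sqrt{\log(eD)}\le1 .
\]
With probability at least $1-C/p$ over the initial pairs, the following holds simultaneously for all $T$, all surroundings satisfying Assumption~\ref{ass:surr}, and all solutions of \eqref{eq:flow}. The errors $E_j(t)=\theta_j(t)-\Phi_t\theta_j^0$ satisfy
\begin{equation}
 \Err(T):=\frac1p\sum_{j=1}^p\min\Big\{1,\sup_{t\le T}e^{-\Lambda_t}|E_j(t)|\Big\}
 \le C\Big(\eps_*\Lambda_T+\frac{e^{\nu\Lambda_T}-1}{D^{\nu/2}}\Big).
 \label{eq:most}
\end{equation}
Moreover, for $t\le T$ and $\Sigma_0=\diag(I_d,\varsigma^2I_m)$,
\begin{equation}
 \nr{E(t)}\le C\eps_*\Lambda_te^{C\Lambda_t},\qquad
 \Big\|\frac1p\sum_j\theta_j(t)\theta_j(t)^\top-\Phi_t\Sigma_0\Phi_t^\top\Big\|\le C\eps_*e^{C\Lambda_t}.
 \label{eq:all}
\end{equation}
With the modes of Lemma~\ref{lem:modes}, the squared errors in \eqref{eq:modes}, summed over $i$, are at most $|E_j(t)|^2$.
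\end{formaltheorem}

\begin{formaltheorem}[Small weights]
\label{thm:small}
\leavevmode
\begin{enumerate}
\item[(a)] Let Assumption~\ref{ass:act} hold with $\nu=1$, and replace $\kappa_t$ by $\sigma'(0)$ in \eqref{eq:operator}. Of the surroundings assume only \eqref{eq:rate}, with any $D>0$. Put $K=L/(c\sqrt D)$ and $\alpha=|\theta_j^0|$. Whenever $4K\alpha(e^{\Lambda_t}-1)<1$,
\[
 |E_j(t)|\le4K\alpha^2e^{\Lambda_t}(e^{\Lambda_t}-1).
\]
\item[(b)] Assume the hypotheses of \citet[Theorem~B.1]{backlofi}, with their frozen linear system, growth rate $\lambda$ and scale $\alpha=\alpha_\ell$. For small enough scales, the error is at most $C\alpha^2e^{2\lambda t}$ for all $\lambda t\le\log(1/\alpha)-C$. Here $C$ depends on their fixed data, but not on the scales or the time.
\end{enumerate}
\end{formaltheorem}

Restricting (b) to bounded $\lambda t$ gives back their theorem.

\subsection{Proof}

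\paragraph{Proof sketch.}
We expand the nonlinear part of the velocity around each neuron's own initial weights. Lemma~\ref{lem:kernel} shows that the constant and linear terms of this expansion are small on average over neurons, uniformly over the surroundings. Proposition~\ref{prop:rem} bounds the remaining term by the movement of the preactivations. We then run a continuation argument for each neuron separately, so that a few fast neurons cannot spoil the estimate for the others.

\medskip
We use the matrix Chernoff bound in the following form. If $0\preceq X_j\preceq I$ are independent $k\times k$ matrices, then
\begin{equation}
 \sum_jX_j\preceq2\sum_j\E X_j+uI\qquad\text{with probability at least }1-ke^{-u}.
 \label{eq:chernoff}
\end{equation}
Indeed, $\E\tr e^{B+X}\le\tr e^{B+\log\E e^X}$ for fixed symmetric $B$ \citep[Corollary~3.3]{tropp}, and $\log\E e^{X_j}\preceq(e-1)\E X_j$. Iterating gives $\E\tr\exp\sum_j(X_j-2\E X_j)\le k$, and Markov's inequality concludes.

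Throughout, $q_k=\sqrt{k\log p/p}$ and $R=\sqrt{8\log(eD)}$. In both cases of Assumption~\ref{ass:init}, $q_d+\varsigma q_m+\sqrt{N/p}\le C\zeta$.

\begin{lemma}[The initial cloud]
\label{lem:cloud}
Let $X_1,\dots,X_p$ be independent standard Gaussians in $\R^k$, $k\le2p$, and fix $r\ge0$. With probability at least $1-C/p$, for all unit vectors $v$ and all $\eta>0$,
\begin{gather}
 \max_j|X_j|^2\le C(k+\log p),\qquad\Big\|\frac1p\sum_jX_jX_j^\top-I\Big\|\le C\sqrt{\frac{k+\log p}p},\label{eq:cov}\\
 \nr{(|\ip Xv|-r)_+}\le C(e^{-r^2/4}+q_k),\qquad
 \nr{\one\{|\ip Xv|\le\eta\}}\le C(\sqrt\eta+q_k).\label{eq:tailslab}
\end{gather}
Consequently, with probability at least $1-C/p$, we have $\max_j|\theta_j^0|^2\le CN$, $\|p^{-1}\sum_j\theta_j^0\theta_j^{0\top}-\Sigma_0\|\le C\sqrt{N/p}$, and
\begin{equation}
 \nr{Q\theta^0}\le C,\qquad\nr{(|Q\theta^0|-R)_+}\le C(D^{-1/2}+\zeta)\qquad\text{whenever }\|Q\|_F\le1.
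 \label{eq:Q}
\end{equation}
\end{lemma}
\begin{proof}
The bounds \eqref{eq:cov} are standard \citep[Theorems~3.1.1 and~4.6.1]{vershynin}. Take a $p^{-3}$-net of the sphere, of log-cardinality at most $Ck\log p$. Moving $v$ to the net changes each $\ip{X_j}v$ by at most $C/p^2$. It thus suffices to prove \eqref{eq:tailslab} on the net and for $\eta\in\{1/p,2/p,\dots,1\}$.

For $Y=(|G|-r)_+^2$, the Gaussian density gives $\E e^{Y/4}\le1+\sqrt2e^{-r^2/2}$. Hence the mean of $p$ independent copies exceeds $4\sqrt2e^{-r^2/2}+4u/p$ with probability at most $e^{-u}$. For the second bound use \eqref{eq:chernoff} in dimension one, with $\mathbb P(|G|\le\eta)\le\eta$. A union bound with $u=Ck\log p$ proves \eqref{eq:tailslab}.

Apply these facts to $w_j^0$, to $\bar\omega_j$ and to $(w_j^0,\bar\omega_j)$. The bounds on the norms and the covariance follow block by block, and they give the first part of \eqref{eq:Q}. For a unit vector $v=(v',v'')$,
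\[
 (|\ip{\theta_j^0}v|-R)_+\le(|\ip{w_j^0}{v'}|-R/2)_++\varsigma(|\ip{\bar\omega_j}{v''}|-R/2)_+ .
\]
This proves the second part for $Q=v^\top$. For general $Q$, with singular values $s_i$ and right singular vectors $v_i$, the triangle inequality gives $(|Q\theta|-R)_+^2\le\sum_is_i^2(|\ip\theta{v_i}|-R)_+^2$.
\end{proof}

The next lemma is needed only when the lower features move.

\begin{lemma}[Empirical norms on a convex hull]
\label{lem:hull}
Let $\mathcal F$ be a finite nonempty family of functions bounded by $K$, and let $P_p$ be the empirical measure of $p$ independent draws from $P$. With probability at least $1-1/p$, every $F=\sum_if_iv_i$, with $f_i\in\mathcal F$ and $v_i$ in a Euclidean space, satisfies
\[
 P_p|F|^2\le CP|F|^2+CK^2\Big(\sum_i|v_i|\Big)^2\,\frac{\log(2|\mathcal F|+1)\log^2p}{p}.
\]
\end{lemma}
\begin{proof}
First take scalar coefficients, and rescale so that $K=1$ and $\sum|v_i|\le1$. Consider the levels $s=2^{-i}$, $1\le i\le\lceil\log_2p\rceil$. Let $k_s=\lceil32s^{-2}\log(8p)\rceil$, and let $\mathcal G_s$ consist of the averages of $k_s$ elements of $\pm\mathcal F\cup\{0\}$. Put $u_s=k_s\log(2|\mathcal F|+1)+2\log p$. By \eqref{eq:chernoff}, with probability at least $1-1/p$,
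\[
 P_p(|g|>3s/4)\le2P(|g|>3s/4)+u_s/p\qquad\text{for all $s$ and all }g\in\mathcal G_s.
\]
Given $F$ and $s$, sample $g\in\mathcal G_s$ as an average of independent terms with mean $F$. At each point, Hoeffding's inequality bounds the probability of $|g-F|>s/4$ by $1/(4p)$. So some $g$ has $|g-F|\le s/4$ at all $p$ draws and outside a set of $P$-measure at most $1/p$. Therefore
\[
 P_p(|F|>s)\le2P(|F|>s/2)+(2+u_s)/p .
\]
Multiply by $s^2$ and sum over the levels. The scalar claim follows from
\[
 F^2\le\frac1p+4\sum_ss^2\one\{|F|>s\},\qquad\sum_ss^2\one\{|F|>s/2\}\le6F^2 .
\]
For vector coefficients, apply the scalar claim to $\ip FZ$, and average over an auxiliary standard Gaussian vector $Z$. Minkowski's inequality gives $\E(\sum_i|\ip{v_i}Z|)^2\le(\sum_i|v_i|)^2$.
\end{proof}

For a single value $(z,b)$ of the surroundings, put $h_j=\ip{w_j^0}z$ and
\[
 r_j=\En[(\sigma(h_j)-\kappa h_j)\,b],\qquad M_j=\En[(\sigma'(h_j)-\kappa)\,bz^\top].
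\]

\begin{lemma}[Uniform decorrelation]
\label{lem:kernel}
With probability at least $1-C/p$,
\[
 \nr r+\nr M+\nr{M^\top\omega^0}\le C\big(\cN(z,b)+\zeta\beta/\sqrt D\big)
\]
for all $\beta>0$ and all $(z,b)$ with $a_0\le|z|\le1$, $\En[zz^\top]\preceq I/D$ and $|b|\le\beta$. In the first case of Assumption~\ref{ass:init}, $z$ is the given feature map.
\end{lemma}
\begin{proof}
For unit vectors $v,v'$ we have $\E[\mathsf h_k(\ip{w_j^0}v)\mathsf h_l(\ip{w_j^0}{v'})]=\one\{k=l\}\ip v{v'}^k$. Also $\mathsf h_k'=\sqrt k\,\mathsf h_{k-1}$. For deterministic $(z,b)$ these identities give
\begin{equation}
 \E|r_j|^2=\sum_{k\ne1}\|T_k\|_F^2,\qquad\E\|M_j\|_F^2=\sum_{k\ge2}k\|T_k\|_F^2,\qquad\E|M_j^\top\omega_j^0|^2=\varsigma^2\E\|M_j\|_F^2 .
 \label{eq:hermite}
\end{equation}
The three expectations sum to at most $2\cN^2$.

\emph{Fixed features.} The map $b\mapsto|r_j|^2+\|M_j\|_F^2+|M_j^\top\omega_j^0|^2$ is a nonnegative quadratic form on a space of dimension $nm$. By \eqref{eq:cs} and $\|h_j\|_n\le|w_j^0|/\sqrt D$, it is at most $4(1+|\theta_j^0|^2)\|b\|_n^2/D$. Multiply these independent forms by $\one\{|\theta_j^0|^2\le CN\}$, rescale, and apply \eqref{eq:chernoff} with $u=\log(nmp)$. On the event of Lemma~\ref{lem:cloud} all the indicators equal one. The average of the forms is then at most $4\cN^2+C\zeta^2\|b\|_n^2/D$, for every $b$.

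\emph{Arbitrary features.} For $a_0\le|z|\le1$ and $v\in\R^m$ with $|v|\le1$, consider the following functions of $(w,\bar\omega)$:
\[
 \psi^1_z=\sigma(\ip wz)-\kappa(z)\ip wz,\qquad\psi^2_z=\sigma'(\ip wz)-\kappa(z),\qquad\psi^3_{z,v}=\psi^2_z\ip{\bar\omega}v.
\]
Then $r=\En[\psi_z^1b]$, $M=\En[\psi^2_zbz^\top]$ and $M^\top\omega^0=\varsigma\beta\,\En[\psi^3_{z,b/\beta}z]$. In these three combinations the norms of the coefficients sum to at most $\beta$, $\beta$ and $\varsigma\beta$.

Let $z',v'$ be nearest points to $z,v$ in fixed $p^{-3}$-nets of the shell and the ball. Let $[\cdot]$ denote clipping to $[-K,K]$, with $K=\sqrt{2\log p}$. Define
\[
 \tilde\psi^1=\sigma([\ip w{z'}])-\kappa(z')[\ip w{z'}],\qquad\tilde\psi^2=\psi^2_{z'},\qquad\tilde\psi^3=\psi^2_{z'}\,[\ip{\bar\omega}{v'}].
\]
The slope $\kappa(z)=\E[G\sigma(|z|G)]/|z|$ is $(2/a_0)$-Lipschitz on the shell. Together with \eqref{eq:gamma}, this gives
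\begin{align*}
 |\psi^1-\tilde\psi^1|&\le C|w|p^{-3}+2(|\ip w{z'}|-K)_+,\\
 |\psi^2-\tilde\psi^2|&\le C(1+|w|)p^{-2}+2\cdot\one\{|\ip wz|\le1/p\},\\
 |\psi^3-\tilde\psi^3|&\le2|\bar\omega|p^{-3}+2(|\ip{\bar\omega}{v'}|-K)_++K|\psi^2-\tilde\psi^2|.
\end{align*}
By Lemma~\ref{lem:cloud}, the root mean squares of these errors over neurons are at most $Cq_d$, $Cq_d$ and $C(q_m+Kq_d)$, uniformly in $z$ and $v$. Their Gaussian $L^2$ norms obey the same bounds.

The three families $\tilde\psi$ are bounded by $CK$. Their log-cardinalities are at most $Cd\log p$, $Cd\log p$ and $C(d+m)\log p$. Replace $\psi$ by $\tilde\psi$, apply Lemma~\ref{lem:hull} to each family, and return to $\psi$ in the Gaussian norms. By \eqref{eq:hermite}, the result is
\[
 \nr r+\nr M+\nr{M^\top\omega^0}\le C\cN+C\beta\sqrt{(d+\varsigma^2m)\log^4p/p}\le C(\cN+\zeta\beta/\sqrt D).\qedhere
\]
\end{proof}

From now on we work on the events of Lemmas~\ref{lem:cloud} and~\ref{lem:kernel}, and the argument is deterministic. Put $\eps_0=\eps+\zeta+D^{-\nu/2}$, so that $\eps_0\le1$ and $R\eps_0\le C\eps_*$. Write $\xi_j=\theta_j-\theta_j^0$. Let $\cR_j$ be the right-hand side of \eqref{eq:flow} minus $H\theta_j$, and define
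\[
 U_b(\theta)=\En\big[\ip\omega b\,(\sigma(\ip wz)-\kappa\ip wz)\big].
\]

\begin{proposition}[The nonlinear remainder]
\label{prop:rem}
Let $(z,b,\beta,\lambda)$ satisfy Assumption~\ref{ass:surr} at one time, and let the displacements $\xi_j$ be arbitrary. There are numbers $\cB_j$ with $|\cR_j|\le\cB_j$ and $|U_b(\theta_j)-U_b(\theta_j^0)|\le|\xi_j|\cB_j$, such that
\begin{equation}
 \nr\cB\le C\lambda(1+\nr\xi),\qquad
 \cB_j\le C\lambda\big(a_j+(\mu_j+\gamma_j)|\xi_j|+R\gamma_j\big).
 \label{eq:B}
\end{equation}
Here $a_j,\mu_j,\gamma_j\ge0$, $\nr a+\nr\mu\le C\eps_0$ and $\mu_j+\gamma_j\le C$. For every $X>0$ there are $\pi_j(X)\ge0$ with
\begin{equation}
 \gamma_j\le C\Big(\frac X{\sqrt D}\Big)^\nu\frac{|\xi_j|}X+\pi_j(X),\qquad
 \nr{\pi(X)}\le C\Big(\frac X{\sqrt D}\Big)^\nu+C\zeta .
 \label{eq:gam}
\end{equation}
The numbers $a_j$, $\mu_j$ and $\pi_j(X)$ do not depend on the displacements.
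\end{proposition}
\begin{proof}
Drop the index $j$ and write $\xi=(\xi^w,\xi^\omega)$. The change of preactivation $\delta=\ip{\xi^w}z$ satisfies $\|\delta\|_n\le|\xi|/\sqrt D$. Let $\Gamma=\Gamma(h,\delta)$ and $\rho=\sigma(h+\delta)-\sigma(h)-\sigma'(h)\delta$. By \eqref{eq:gamma}, $|\rho|\le|\delta|\Gamma$. We have the exact identities
\begin{align*}
 \cR^\omega&=r+M\xi^w+\En[\rho\,b],\\
 \cR^w&=M^\top\omega^0+M^\top\xi^\omega+\En[(\sigma'(h+\delta)-\sigma'(h))\ip\omega b\,z],\\
 U_b(\theta)-U_b(\theta^0)&=\ip{\xi^\omega}r+\ip\omega{M\xi^w}+\En[\rho\ip\omega b].
\end{align*}
Put $\gamma=\|\Gamma\|_n\le2$. By \eqref{eq:cs} and Cauchy--Schwarz, the bounds on $\cR$ and $U_b$ hold with
\[
 \cB=|r|+|M^\top\omega^0|+2\|M\|_F|\xi|+D^{-1/2}\big(\beta\gamma|\xi|+\|\Gamma\ip\omega b\|_n\big).
\]
For any $R'\ge0$,
\[
 \Gamma|\ip\omega b|\le\beta\Gamma(|\xi|+R')+2\beta(|\ip{\omega^0}{b/\beta}|-R')_+ .
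\]
Recall that $\beta/\sqrt D\le\lambda/c$. Taking $R'=R$ gives the second bound in \eqref{eq:B}, with
\[
 a=\frac{|r|+|M^\top\omega^0|}\lambda+\big\|(|\ip{\omega^0}{b/\beta}|-R)_+\big\|_n,\qquad\mu=\frac{\|M\|_F}\lambda\le\frac2c .
\]
Lemma~\ref{lem:kernel}, together with \eqref{eq:Q} applied at each sample, gives $\nr a+\nr\mu\le C\eps_0$. Taking $R'=0$ and using the first part of \eqref{eq:Q} gives the first bound in \eqref{eq:B}.

If $\nu=1$, then $\gamma\le L|\xi|/\sqrt D$, and \eqref{eq:gam} holds with $\pi=0$. Let $\nu=1/3$. For $X>\sqrt D$ take $\pi=2$. Otherwise set $\eta=(X/\sqrt D)^{2/3}$ and use
\[
 \one\{|h|\le|\delta|\}\le\one\{|h|\le\eta\}+|\delta|/\eta .
\]
This gives the bound on $\gamma$ with $\pi=2\|\one\{|h|\le\eta\}\|_n$. Since $|z|\ge a_0$, \eqref{eq:tailslab} gives $\nr\pi\le C(\sqrt\eta+q_d)$.
\end{proof}

The paired form of the modes persists when the operator depends on time.

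\begin{lemma}[Modes of the linear flow]
\label{lem:modes}
For each $t$ there are an $m\times d$ matrix $S$ and orthogonal matrices $O_1,O_2$ with
\[
 \Phi_t=\exp\begin{pmatrix}0&S^\top\\S&0\end{pmatrix}\diag(O_1,O_2).
\]
Let $(u_i,v_i,\tau_i)$ be the singular triples of $S$, and set $c_{ji}^\pm=\frac12(\ip{O_1w_j^0}{v_i}\pm\ip{O_2\omega_j^0}{u_i})$. Then $\Phi_t\theta_j^0$ satisfies \eqref{eq:modes} exactly. If $A_t\equiv A$, then $S=tA$, and $O_1,O_2$ are identities.
\end{lemma}
\begin{proof}
Let $J=\diag(I_d,-I_m)$. Since $H_tJ+JH_t=0$, we have $\Phi^\top J\Phi=J$, that is, $J\Phi J=\Phi^{-\top}$. In the polar decomposition $\Phi=PO$, uniqueness gives $JPJ=P^{-1}$ and $JOJ=O$. Thus $\log P$ is symmetric with zero diagonal blocks, and $O$ is block diagonal. The vectors $(v_i,\pm u_i)$ are eigenvectors of $\log P$ with eigenvalues $\pm\tau_i$. Projecting on them, and taking the sum and the difference, gives \eqref{eq:modes}.
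\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
The propagator of \eqref{eq:operator} from time $s$ to time $t$ has norm at most $e^{\Lambda_t-\Lambda_s}$. By \eqref{eq:cs}, $\|H_t\|_F\le C\lambda_t$. Duhamel's formula therefore gives
\begin{equation}
 \|\Phi_t-I\|_F\le Ce^{\Lambda_t},\qquad
 e^{-\Lambda_t}|E_j(t)|\le\int_0^te^{-\Lambda_s}\cB_j(s)\,ds .
 \label{eq:duhamel}
\end{equation}
It also gives $|(\Phi_t-I)\theta_j^0|\le(Z_j-1)e^{\Lambda_t}$, where
\[
 Z_j=1+\int_0^Te^{-\Lambda_s}|H_s\theta_j^0|\,ds .
\]
By \eqref{eq:Q} and Minkowski's inequality, $\nr Z\le C$.

\emph{Most neurons.} Apply \eqref{eq:gam} at time $s$ with $X=e^{\Lambda_s}$, and put $y_s=e^{\Lambda_s}/\sqrt D$. Define
\[
 Y_j=\int_0^T\big(a_j+\mu_j+(1+Re^{-\Lambda_s})\pi_j(e^{\Lambda_s})\big)\lambda_s\,ds,\qquad
 I_T=\int_0^Ty_s^\nu(1+Re^{-\Lambda_s})\lambda_s\,ds .
\]
Let $\mathcal E=\eps_*\Lambda_T+D^{-\nu/2}(e^{\nu\Lambda_T}-1)$. Since $y_s^\nu e^{-\Lambda_s}\le D^{-\nu/2}$, we have $I_T\le C\mathcal E$. Proposition~\ref{prop:rem} then gives $\nr Y\le C(R\eps_0\Lambda_T+I_T)\le C\mathcal E$.

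Fix $j$, and suppose that $e^{-\Lambda_s}|E_j(s)|\le1$ on $[0,t]$. On this interval $|\xi_j|\le Z_je^{\Lambda_s}$, so $\gamma_j\le Cy_s^\nu Z_j+\pi_j$. Insert this in \eqref{eq:B} and \eqref{eq:duhamel}. Since $Z_j\ge1$, we obtain
\[
 e^{-\Lambda_t}|E_j(t)|\le V_j:=C(Z_jY_j+Z_j^2I_T).
\]
If $V_j<1$, continuity extends this bound to all of $[0,T]$. In every case, the $j$th term of $\Err(T)$ is at most $V_j$. By Cauchy--Schwarz, $p^{-1}\sum_jV_j\le C\mathcal E$. This proves \eqref{eq:most}.

\emph{All neurons.} We have $\dot\xi_j=H\theta_j^0+H\xi_j+\cR_j$. The first bound in \eqref{eq:B} gives $\nr{\dot\xi}\le C\lambda_t(1+\nr\xi)$, and hence
\begin{equation}
 1+\nr{\xi(t)}\le e^{C\Lambda_t}.
 \label{eq:apriori}
\end{equation}
Taking $X=1+\nr\xi$ in \eqref{eq:gam} yields $\nr\gamma\le C\eps_0e^{C\Lambda_t}$. By \eqref{eq:duhamel}, we can write $\Phi_t-I=Ce^{\Lambda_t}Q$ with $\|Q\|_F\le1$. Since $\mu_j+\gamma_j\le C$,
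\[
 (\mu_j+\gamma_j)|\xi_j|\le C|E_j|+Ce^{\Lambda_t}\big(R(\mu_j+\gamma_j)+(|Q\theta_j^0|-R)_+\big).
\]
With \eqref{eq:Q} and \eqref{eq:B}, this gives
\begin{equation}
 \nr\cB\le C\lambda\big(\nr{E(t)}+\eps_*e^{C\Lambda_t}\big).
 \label{eq:Bmean}
\end{equation}
For later use, note that \eqref{eq:Bmean} holds at the weights $\theta_j(t)$ for any $(z,b,\beta,\lambda)$ allowed in Proposition~\ref{prop:rem}, and not only for the actual surroundings.

Since $\dot E_j=HE_j+\cR_j$, Gr\"onwall's inequality now gives the first bound in \eqref{eq:all}. The second-moment matrices of the $\theta_j(t)$ and of the $\Phi_t\theta_j^0$ differ in norm by at most $\nr E(\nr E+Ce^{\Lambda_t})$. By Lemma~\ref{lem:cloud}, the latter is within $C\zeta e^{2\Lambda_t}$ of $\Phi_t\Sigma_0\Phi_t^\top$. This proves the second bound. The statement on modes follows from Lemma~\ref{lem:modes} and Bessel's inequality.
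\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
(a) We have $|\sigma(h)-\sigma'(0)h|\le Lh^2/2$ and $|\sigma'(h)-\sigma'(0)|\le L|h|$. With \eqref{eq:cs}, these give
\[
 |\cR^\omega|\le\frac{L\beta|w|^2}{2D},\qquad|\cR^w|\le\frac{L\beta|w||\omega|}D,\qquad\text{so that}\quad|\cR|\le K\lambda|\theta|^2 .
\]
If $\alpha=0$, the pair stays at zero. Otherwise, as long as $|\theta|\le2\alpha e^\Lambda$, Duhamel's formula gives $e^{-\Lambda}|E|\le4K\alpha^2(e^\Lambda-1)$. In the stated range this is less than $\alpha$. Hence $|\theta|<2\alpha e^\Lambda$, and the bound persists by continuity.

(b) Let $H$ be their frozen generator, so that $\|H\|=\lambda$. Proposition~1 of \citet{backlofi} states that $|\dot\theta-H\theta|\le C\lambda(|\theta|^2+\alpha|\theta|)$ on a fixed ball $|\theta|\le r_*$. Choose a constant $K_0$ with $|\theta^0|\le K_0\alpha$. As long as $|\theta|\le2K_0\alpha e^{\lambda t}\le r_*$, Duhamel's formula gives $e^{-\lambda t}|E|\le C\alpha^2e^{\lambda t}$. This is less than $K_0\alpha$ while $\alpha e^{\lambda t}$ is below a small constant, and continuity concludes as before.
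\end{proof}

\subsection{High-dimensional features and sharpness}

Let $\vartheta_k$ be the largest eigenvalue of the $n\times n$ matrix with entries $\ip{\hat z(x)}{\hat z(x')}^k/n$. It is also the operator norm of the empirical second moment of $\hat z^{\otimes k}$. Note that $\En b=0$ whenever the outputs of the layer are centered over the sample, since the centering projection is self-adjoint.

\begin{proposition}[Verification of Assumption~\ref{ass:surr}]
\label{prop:data}
Let Assumption~\ref{ass:act} hold.
\begin{enumerate}
\item[(a)] If $\sigma$ is odd and $0<|z|\le1$, then $\cN(z,b)\le\beta\sqrt{2\vartheta_3}$ whenever $|b|\le\beta$.
\item[(b)] Let the features be $n$ independent draws from a centered law on the unit sphere of $\R^d$. Suppose that $\Var F(z)\le\E|\nabla F(z)|^2/(3D)$ for all smooth $F$, where $D\ge1$, and that $n\ge3D\log(nd)$. With probability at least $1-3/n$, we have $\En[zz^\top]\preceq I/D$ and
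\[
 \cN(z,b)\le C\Big(\frac1{\sqrt D}+\sqrt{\frac{D\log(nd)}n}\Big)\frac\beta{\sqrt D}
\]
for all $|b|\le\beta$, provided that $\sigma$ is odd or $\En b=0$.
\end{enumerate}
\end{proposition}

The uniform law on the sphere satisfies (b) with $3D=d-1$. Part (a) applies to moving features. For example, let $z_t=V_tz$, where $|z|=1$ and $V_t$ is any path of square matrices with singular values in $[a_0,1]$. Then the bound $I/D$ is preserved, and $\vartheta_3$ grows by at most a factor $a_0^{-6}$.

\begin{proof}
Let $B$ and $B'$ be positive semidefinite, with $B'$ of unit diagonal. The Schur product theorem gives $(\|B\|I-B)\circ B'\succeq0$, so $\|B\circ B'\|\le\|B\|$. Hence $\vartheta_k\le\vartheta_3$ for $k\ge3$. By \eqref{eq:cs} and \eqref{eq:parseval},
\[
 \sum_{k\ge3}(k+1)\|T_k\|_F^2\le2\vartheta_3\beta^2 .
\]
For odd $\sigma$ we have $T_0=T_2=0$, which proves (a).

In (b), put $\Sigma=\E[zz^\top]$. If $\En b=0$, then $T_0=0$ and $T_2=c_2(1)\En[b\otimes(zz^\top-\Sigma)]$. So in both cases $\cN^2\le2(\vartheta_2'+\vartheta_3)\beta^2$, where $\vartheta_2'$ is the norm of the empirical second moment of $zz^\top-\Sigma$.

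We bound the population second moments. The Poincar\'e inequality gives $\Sigma\preceq I/(3D)$, so $\|\Sigma\|_F^2\le1/D$. For symmetric $B$, it then gives $\Var(z^\top Bz)\le\|B\|_F^2/D^2$ and $\E(z^\top Bz)^2\le2\|B\|_F^2/D$. For a symmetric $3$-tensor $\mathcal T$ of unit norm, with slices $B_i$,
\begin{align*}
 \Var\ip{\mathcal T}{z^{\otimes3}}&\le\frac3D\sum_i\E(z^\top B_iz)^2\le\frac6{D^2},\\
 |\E\ip{\mathcal T}{z^{\otimes3}}|&=\Big|\sum_i\operatorname{Cov}(z_i,z^\top B_iz)\Big|\le\Big(\sum_i\Var(z^\top B_iz)\Big)^{1/2}\le\frac1D .
\end{align*}
The vectors $z$, $zz^\top-\Sigma$ and $z^{\otimes3}$ have squared norms at most $1$, $2$ and $1$. Apply \eqref{eq:chernoff} to their outer products, with $u=\log(nd)$, $\log(nd^2)$ and $\log(nd^3)$. This gives $\En[zz^\top]\preceq I/D$ and $\vartheta_2'+\vartheta_3\le C(D^{-2}+\log(nd)/n)$.
\end{proof}

\begin{proposition}[Sharpness]
\label{prop:sharp}
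\leavevmode
\begin{enumerate}
\item[(a)] Fix a bounded $\sigma$ and the constants $a_0,c$. Consider a sequence of problems satisfying Assumptions~\ref{ass:act}--\ref{ass:init}, with deterministic surroundings that are constant in time. Suppose $\lambda=\|A\|$, $D\to\infty$ and $\eps_*\log D\to0$. If $e^{\lambda T}/\sqrt D\to0$, then $\Err(T)\to0$ in probability. If $e^{\lambda T}/\sqrt D\to\infty$, then $\Err(T)\ge\E\min\{1,|G|/2\}-o_{\mathbb P}(1)$.
\item[(b)] Let $\sigma$ be odd and nonlinear, $\varsigma=1$, $|z|=1$ and $\En[zz^\top]\preceq I/D$. There is a nonzero signal $b$ such that $\E|\cR_j(0)|^2\ge c_\sigma(D/n)\,\E|H\theta_j^0|^2$, where $c_\sigma>0$ depends only on $\sigma$.
\end{enumerate}
\end{proposition}

Sequences as in (a) exist. Take $\sigma=\tanh$, $m=1$, $n=p=d^2$, a typical sample from the sphere, and $b=\operatorname{sign}(z_1)$.

\begin{proof}
(a) The first claim follows from \eqref{eq:most}. For the second, let $x=e^{\lambda T}/\sqrt D$, and define $t_0$ by $e^{\lambda t_0}=\max\{1,\sqrt D/x\}$. By the first claim, $|E_j(t_0)|\le e^{\lambda t_0}\le\sqrt D$ for all but $o_{\mathbb P}(p)$ neurons. We also have $|\dot\omega_j|\le\|\sigma\|_\infty\lambda\sqrt D/c$ and $\lambda(T-t_0)\le2\log x$. For these neurons and the leading mode,
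\[
 e^{-\lambda T}|\ip{\omega_j(T)}{u_1}|\le\frac{1+|c_{j1}^+|+|c_{j1}^-|+2c^{-1}\|\sigma\|_\infty\log x}{x}.
\]
For the linear flow, the same rescaled projection equals $c_{j1}^+-c_{j1}^-e^{-2\lambda T}$. The pairs $(c_{j1}^+,c_{j1}^-)$ are independent across neurons, and their entries are centered Gaussians of variance $(1+\varsigma^2)/4$. The law of large numbers concludes.

(b) Take $b(x)=\pm u$, with $u$ a unit vector and independent uniform signs. The mean of $\|T_k\|_F^2$ over the signs is $c_k(1)^2/n$. So some choice has $\cN^2\ge n^{-1}\sum_{k\ne1}(k+1)c_k(1)^2$. By \eqref{eq:hermite}, $\E|\cR_j(0)|^2=\cN^2$, whereas $\E|H\theta_j^0|^2=2\|A\|_F^2\le2/D$.
\end{proof}

\section{Proof of Theorem~\ref{thm:closed}}
\label{app:closed}

\subsection{Assumptions and formal statement}

Let $\Pi$ be either the identity or the centering map $F\mapsto F-\En F$. Let $W$ have rows $w_j^\top$, and let $\Omega$ have columns $\omega_j$.

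\begin{assumption}[Fixed upper network]
\label{ass:upper}
The features are fixed and independent of the initial pairs, with $|z|=1$ and $\En[zz^\top]\preceq I/D$. They satisfy $\cN(z,b)\le\eps\beta/\sqrt D$ whenever $b=\Pi b$ and $|b|\le\beta$. The next preactivation is
\[
 h_t(x)=h^{\rm ext}(x)+p^{-1/2}\,\Pi\big[\Omega_t\sigma(W_tz)\big](x),
\]
with $h^{\rm ext}$ fixed. The pairs follow gradient flow for $\En\cL_x(h_t)$; that is, they solve \eqref{eq:flow} with $b_t=-p^{-1/2}\Pi\nabla\cL_x(h_t)$. Each $\cL_x$ is nonnegative, $|\nabla\cL_x|\le g_*$, and $\nabla\cL_x$ is $(g_*/\varrho)$-Lipschitz. The initial loss is at most $g_*\varrho$.
\end{assumption}

Proposition~\ref{prop:data}(b) supplies the conditions on the features, for centered outputs or for an odd activation. Put
\[
 \beta=\frac{2g_*}{\sqrt p},\qquad\lambda=\frac\beta{\sqrt D},\qquad\Lambda=\lambda t,\qquad\chi=\frac{\sqrt{p/D}}\varrho .
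\]
Then Assumption~\ref{ass:surr} holds for all times, with $a_0=c=1$. The linear layer with frozen offset is
\[
 h^{\rm lin}[\theta]=h_0+\kappa p^{-1/2}\,\Pi\big[(\Omega W-\Omega_0W_0)z\big].
\]
Let $\tilde\theta$ follow gradient flow for $\En\cL_x(h^{\rm lin}[\tilde\theta])$ from the same initialization.

\begin{formaltheorem}[Formal version of Theorem~\ref{thm:closed}]
\label{thm:closedformal}
Let Assumptions~\ref{ass:act}, \ref{ass:init} and~\ref{ass:upper} hold, with $\eps_*\le1$. With probability at least $1-C/p$, for all $t\ge0$,
\begin{equation}
 \nr{\theta(t)-e^{tH_0}\theta^0}\le C(\eps_*+\chi)\Lambda e^{C\Lambda}.
 \label{eq:frozen}
\end{equation}
If $\chi\le1$, then also
\begin{equation}
 \nr{\theta(t)-\tilde\theta(t)}+\varrho^{-1}\En\big|h_t-h^{\rm lin}[\tilde\theta(t)]\big|\le C\sqrt{\eps_*}\,e^{C\Lambda^2},
 \label{eq:equiv}
\end{equation}
as long as the right-hand side is less than one.
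\end{formaltheorem}

\subsection{Proof}

\paragraph{Proof sketch.}
Our estimates hold for every backward signal, so we can use an arbitrary signal as a test function. By duality, the nonlinear part of the layer's output is nearly frozen. The two conclusions then follow from stability of the operator as a function of the next preactivation.

\begin{proof}[Proof of Theorem~\ref{thm:closedformal}]
Work on the event of Theorem~\ref{thm:formal}. For a test function with $|b'(x)|\le1$, put $b=\Pi b'$. Then
\[
 \En\ip{b'}{h_t-h^{\rm lin}[\theta(t)]}=p^{-1/2}\sum_j\big(U_b(\theta_j(t))-U_b(\theta_j^0)\big).
\]
The signal $b$ is allowed in Proposition~\ref{prop:rem}, with bound $2$ and rate $2/\sqrt D$. The right-hand side is thus at most $\sqrt p\,\nr\xi\,\nr\cB$. Use \eqref{eq:apriori}, \eqref{eq:Bmean} and \eqref{eq:all}, and take the supremum over $b'$. This gives
\begin{equation}
 \varrho^{-1}\En\big|h_t-h^{\rm lin}[\theta(t)]\big|\le C\chi\eps_*e^{C\Lambda}.
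 \label{eq:offset}
\end{equation}

By Lemma~\ref{lem:cloud}, $\|W\|+\|\Omega\|\le C\sqrt p(1+\nr\xi)$. For two sets of weights with displacements $\xi$ and $\xi'$, it follows that
\begin{equation}
 \varrho^{-1}\|h^{\rm lin}[\theta]-h^{\rm lin}[\theta']\|_n\le\frac{\|\Omega W-\Omega'W'\|_F}{\varrho\sqrt{pD}}\le C\chi(1+\nr\xi+\nr{\xi'})\nr{\theta-\theta'}.
 \label{eq:bilinear}
\end{equation}
Define $A[h]=-\kappa p^{-1/2}\En[(\Pi\nabla\cL_x(h))z^\top]$, so that $A_t=A[h_t]$. We have $|\nabla\cL_x(h)-\nabla\cL_x(h')|\le g_*\min\{2,|h-h'|/\varrho\}$. By \eqref{eq:cs},
\begin{equation}
 \|A[h]-A[h']\|_F\le\lambda\min\big\{\|h-h'\|_n/\varrho,\ (\En|h-h'|/\varrho)^{1/2}\big\}.
 \label{eq:Astable}
\end{equation}

\emph{The frozen operator.} Compare $h_t$ with $h^{\rm lin}[\theta(t)]$, and the latter with $h^{\rm lin}[\theta^0]=h_0$. The last three displays give
\[
 \|A_t-A_0\|_F\le C\lambda(\sqrt{\chi\eps_*}+\chi)e^{C\Lambda}\le C\lambda(\eps_*+\chi)e^{C\Lambda}.
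\]
By Duhamel's formula, $\|\Phi_t-e^{tH_0}\|_F\le e^\Lambda\int_0^t\|H_s-H_0\|_F\,ds$. Together with \eqref{eq:Q} and \eqref{eq:all}, this proves \eqref{eq:frozen}.

\emph{The linear layer.} Its pairs satisfy $\frac{d}{dt}\tilde\theta_j=\tilde H\tilde\theta_j$, where $\tilde H$ is built from $\tilde A=A[h^{\rm lin}[\tilde\theta]]$ and $\|\tilde H\|\le\lambda$. Let $\tilde\xi=\tilde\theta-\theta^0$. The loss is nonnegative and starts below $g_*\varrho$. The energy identity and Cauchy--Schwarz thus give $p\nr{\tilde\xi}^2\le tg_*\varrho$, that is, $\chi\nr{\tilde\xi}^2\le\Lambda/2$.

Let $F_j=\theta_j-\tilde\theta_j$ and $X=1+\nr\xi+\nr{\tilde\xi}$. As long as $\nr F\le1$, we have $\chi X^2\le C(1+\Lambda)$ by the energy bound, and $X\le Ce^{C\Lambda}$ by \eqref{eq:apriori}. Equations \eqref{eq:offset}--\eqref{eq:Astable} give
\[
 \|A_t-\tilde A\|_F\le C\lambda\big(\sqrt{\eps_*}\,e^{C\Lambda}+\chi X\nr F\big).
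\]
Now $\dot F_j=\tilde HF_j+(H_t-\tilde H)\theta_j+\cR_j$. By \eqref{eq:Q}, $\nr{(H_t-\tilde H)\theta}\le CX\|A_t-\tilde A\|_F$. By \eqref{eq:Bmean} and \eqref{eq:all}, $\nr\cR\le C\lambda\eps_*e^{C\Lambda}$. Therefore
\[
 \nr{\dot F}\le C\lambda\big((1+\Lambda)\nr F+\sqrt{\eps_*}\,e^{C\Lambda}\big).
\]
Gr\"onwall's inequality and $\Lambda\le1+\Lambda^2$ give $\nr F\le C\sqrt{\eps_*}\,e^{C\Lambda^2}$. By continuity, this holds as long as the bound is less than one. The estimate on the preactivation follows from \eqref{eq:offset} and \eqref{eq:bilinear}, after enlarging $C$.
\end{proof}

\end{document}
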